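# Tight Regret Bounds for Contextual Combinatorial Semi-Bandits with Unnormalized Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual combinatorial semi-bandit with linear payoffs, a learner picks $k$ arms with $d$-dimensional features in each of $T$ rounds. Takemura et al. (2021) showed that the optimal regret is $Rd\sqrt{kT}+Bdk$ up to logarithmic factors, where $R$ is the noise level and $B$ bounds the mean rewards. One of the suppressed factors is $\Lambda\approx\log(LS/B)$, where $L$ and $S$ bound the norms of the features and of the parameter. This factor need not be small: it is of order $T$ in their experiments.

We determine how far $\Lambda$ can be removed when no single coordinate contributes much more than $B$ to a mean reward. For general constraints the minimax regret, when sublinear, is $\tilde\Theta(Rd\sqrt{kT}+Bdk\min\{\Lambda,\sqrt T\})$. Without norm bounds and with $R=B=1$, it is therefore $\tilde\Theta(dk\sqrt T)$, whereas for matroid constraints it stays $\tilde\Theta(d\sqrt{kT}+dk)$. The same separation holds on normalized instances for all algorithms that ignore the units of the features. We also answer the question of Takemura et al. on whether $B$ must be known.

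## 1 Introduction

| | Upper bound | Lower bound |
|---|---|---|
| Takemura et al. (2021) | $\tilde O((Rd\sqrt{kT}+Bdk)\Lambda)$ | $\Omega(Rd\sqrt{kT}+Bdk)$ |
| This work: general constraints | $\tilde O(Rd\sqrt{kT}+Bdk\min\{\Lambda,\sqrt T\})$ | matching |
| This work: edge length $\ell$, no norm bounds | $\tilde O((R+B\sqrt\ell)d\sqrt{kT}+Bdk)$ | matching |

*Table 1: Regret bounds, each truncated at $BkT$. In this paper $\tilde O$ never hides $\Lambda$. Matroids have $\ell=1$, and every constraint has $\ell\le k$.*

We study the contextual combinatorial semi-bandit (CCS) problem with linear payoffs (Qin, Chen, and Zhu 2014). In each round a learner sees the features of some arms, selects a feasible set of $k$ arms, and observes their noisy rewards. The case $k=1$ is the linear bandit problem. Large $k$ models systems that serve many users between model updates.

The bounds of Takemura et al. (2021) match if $\Lambda$ is treated as negligible. Their experiments, however, use a feature that doubles in every round, so that $\Lambda=\Theta(k)=\Theta(T)$. There the C²UCB algorithm does well under a matroid constraint and badly under a constraint made of disjoint groups. They attribute the difference to excessive optimism and propose replacing uncertain estimates by $B$. We show that at this scale the difference is a property of the problem, which no algorithm avoids in the worst case.

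Our first contribution is a lower bound. Geometrically growing features make old observations useless, so one fixed linear model can imitate a bandit whose best arm switches $\Theta(d)$ times. The learner must then test $\Theta(d)$ directions over and over. One test costs about $B$ under a matroid constraint, but it can cost $Bk$ in general. The resulting regret is $\Omega(Bd\sqrt{\ell kT})$, where $\ell$ measures the longest edge of the constraint polytope. This holds for arbitrarily small positive noise.

Our second contribution is a pair of algorithms showing that the lower bound is tight. One uses no norm bound at all. The other removes $\Lambda$ from the term $Rd\sqrt{kT}$. Both take time exponential in $d$, and their purpose is to identify the minimax rates.

Along the way we settle which parameters must be known. The bound $B$ is unnecessary for the sum of rewards, but necessary for the more general objectives of Takemura et al. The norm bound $S$ is necessary in both cases.

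Invariance to the units of the features was introduced for full-information learning by Ross, Mineiro, and Langford (2013), and there it costs little (Kempka, Kotłowski, and Warmuth 2019). For online regression with no scale restriction at all, Chen et al. (2026) prove linear regret when $d\ge2$. For $k=1$, Gales, Sethuraman, and Jun (2022) adapt to an unknown $S$ at an additive cost polynomial in $S$. Qin and Zhang (2026) give semi-bandit bounds for finite function classes that grow polynomially with the number of arms.

Our construction has two precedents. Li, Wang, and Zhou (2019) used geometrically scaled features to gain a factor $\sqrt{\log T}$ in a linear bandit lower bound. Hiding a good arm in an unknown time interval is the classical argument for switching bandits (Garivier and Moulines 2011). We know of no earlier work that obtains the rates in Table 1.

## 2 Problem Setting

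An instance consists of $\theta^*\in\mathbb R^d$, features $x_t(i)\in\mathbb R^d$ for $i\in[N]$ and $t\in[T]$, and nonempty families $\mathcal S_t$ of $k$-subsets of $[N]$. All are fixed in advance. In round $t$ the learner sees $\{x_t(i)\}_i$ and $\mathcal S_t$, and selects $I_t\in\mathcal S_t$. It then observes $r_t(i)=\mu_t(i)+\eta_t(i)$ for $i\in I_t$, where $\mu_t(i)=\theta^{*\top}x_t(i)$. With $\mu_t(I)=\sum_{i\in I}\mu_t(i)$, the regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_{I\in\mathcal S_t}\mu_t(I)-\mu_t(I_t)\Big).$$

**Assumption 1.** For some $R>0$, conditionally on the past and on $I_t$, every $a\in\mathbb R^{I_t}$ satisfies $\mathbb E\exp(\sum_i a_i\eta_t(i))\le\exp(R^2\|a\|_2^2/2)$.

Takemura et al. state this condition one arm at a time, but their confidence bound uses the joint form. Our lower bounds use independent Gaussian noise and hold under either reading.

We use four scale parameters. For all $t$, $i$ and $j\in[d]$,
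$$\|x_t(i)\|_2\le L,\qquad\|\theta^*\|_2\le S,\qquad|\mu_t(i)|\le B,\qquad|\theta^*_j\,x_t(i)_j|\le A,$$
where $A\ge B$. Only $A$ is new, and $A=\max\{B,LS\}$ is always valid. One can take $A=B$ if the features and the parameter are nonnegative, or if each feature has one nonzero coordinate. Remark 1 shows that some bound of this kind is needed for sublinear regret.

Put $\Lambda=\log(e+LS/B)$. The symbols $\tilde O$ and $\tilde\Theta$ hide only powers of $\log(2dkT\max\{A,R\}/\min\{B,R\})$.

The *edge length* of a family $\mathcal S$ is the largest $|I\setminus J|$ over adjacent vertices $\mathbf 1_I,\mathbf 1_J$ of the polytope $\mathrm{conv}\{\mathbf 1_I:I\in\mathcal S\}$. It is at most $k$, and it is at most $1$ for the bases of a matroid (Gelfand et al. 1987).

An algorithm is *unit-invariant* if, for every positive diagonal matrix $D$, replacing all $x_t(i)$ by $Dx_t(i)$ leaves unchanged the law of each choice given the earlier choices and rewards. Such an algorithm has the same expected regret on $(x,\theta^*)$ and $(Dx,D^{-1}\theta^*)$. This transformation also preserves $A$ and $B$.

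## 3 Regret Analysis of the C²UCB Algorithm

### 3.1 Existing Analyses

For $\lambda>0$, define
$$V_t=\lambda \mathrm{Id}+\sum_{u\le t}\sum_{i\in I_u}x_u(i)x_u(i)^\top,\qquad \rho_t(I)=\sum_{i\in I}\|x_t(i)\|^2_{V_{t-1}^{-1}},\qquad\Gamma=d\log\Big(1+\frac{L^2kT}{d\lambda}\Big).$$
C²UCB plays the set with the largest sum of upper confidence bounds from ridge regression. It does not use $B$. Takemura et al. (2021, proof of Theorem 2) show that, with probability $1-\delta$, its regret in every round $t$ is at most
$$\min\Big\{2\beta\sum_{i\in I_t}\|x_t(i)\|_{V_{t-1}^{-1}},\ 2Bk\Big\},\qquad\beta=R\sqrt{d\log\frac{1+L^2kT/\lambda}{\delta}}+S\sqrt\lambda.\tag{1}$$
For general constraints they derive an additive term $\min\{LS,Bk\}dk$. They ask whether $Bdk$ can be attained without knowing $B$.

### 3.2 Improved Regret Bound

It suffices to count uncertain sets instead of uncertain arms. The determinant inequality needed for this appears in Oetomo et al. (2019).

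**Lemma 1.** For any choices $I_t$, we have $\sum_t\min\{1,\rho_t(I_t)\}\le2\Gamma$.

*Proof.* Since $\det(\mathrm{Id}+G)\ge1+\operatorname{tr}G$ for $G\succeq0$, we have $\det V_t\ge(1+\rho_t(I_t))\det V_{t-1}$. The AM–GM inequality gives $\log(\det V_T/\det V_0)\le\Gamma$. Finally, $\min\{1,\rho\}\le2\log(1+\rho)$. ∎

**Theorem 1.** For arbitrary constraints, C²UCB satisfies $\mathrm{Reg}(T)\le2\beta\sqrt{2kT\Gamma}+4Bk\Gamma$ with probability $1-\delta$.

*Proof.* Let $a_t=\min\{1,\rho_t(I_t)\}$. By Cauchy–Schwarz, (1) is at most $2\beta\sqrt{ka_t}+2Bka_t$. Sum over $t$ and apply Lemma 1. ∎

With $\lambda=R^2d/S^2$, the bound is $\tilde O((Rd\sqrt{kT}+Bdk)\Lambda)$. Hence C²UCB is already optimal for general constraints when $\Lambda$ is negligible. What remains is the role of $\Lambda$.

## 4 Proposed Algorithms

Both algorithms aggregate a finite class of predictors. For each coordinate, a predictor guesses the round in which that coordinate starts to matter, and its contribution in that round. Experts that guess a few critical rounds go back to Ben-David, Pál, and Shalev-Shwartz (2009).

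Let $\zeta=\min\{B,R\}/(kT)$ and $\epsilon=\zeta/d$, and let $\bar x_{t,j}=\max_{u\le t,\,i}|x_u(i)_j|$. The class $\mathcal H$ consists of all $h=(\tau_j,v_j)_{j\in[d]}$, where $\tau_j\in[T]$ and $v_j\in[-A,A]$ is a multiple of $\epsilon^2/A$.

Define $\theta^h_t\in\mathbb R^d$ as follows. Its $j$th entry is $v_j/\bar x_{\tau_j,j}$ if $t\ge\tau_j$ and $\bar x_{\tau_j,j}>0$, and is $0$ otherwise. If this vector gives some arm of round $t$ a prediction outside $[-2B,2B]$, replace it by $0$ for that round. Put
$$\mu^h_t(i)=\theta_t^{h\top}x_t(i),\qquad H=1+\log|\mathcal H|=\tilde O(d).$$
The predictions $\mu_t^h(i)$ are available in round $t$ and do not depend on units.

**Lemma 2.** For every instance, some $h^*\in\mathcal H$ satisfies $|\mu_t^{h^*}(i)-\mu_t(i)|\le\zeta$ for all $t$ and $i$.

### 4.1 An Algorithm without Norm Bounds

We combine Feel-Good Thompson sampling (Zhang 2022) with a variant of randomized pipage rounding (Chekuri, Vondrák, and Zenklusen 2010). Wen (2025) uses related rounding for semi-bandits with graph feedback.

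**Lemma 3.** Let $\mathcal S$ have edge length at most $\ell$, and let $p$ lie in its polytope. There is a random $I\in\mathcal S$ with $\mathbb E\mathbf 1_I=p$ such that $\operatorname{Var}(\sum_{i\in I}a_i)\le2\ell\sum_ip_ia_i^2$ for all $a\in\mathbb R^N$.

Let $d'\le d$ be a known bound on the dimension spanned by the features of any one round.

**Algorithm 1.** Set $\sigma^2=2R^2+18\ell B^2$ and $\gamma=\min\{1/(12Bk),\sqrt{H/(20\sigma^2d'kT)}\}$. Let $q_1$ be uniform on $\mathcal H$. In round $t$:

1. For each $h$, find $I^h_t\in\arg\max_{I\in\mathcal S_t}\mu^h_t(I)$, breaking ties by index.
2. Draw $I_t$ by Lemma 3 from $p_t=\sum_hq_t(h)\mathbf 1_{I_t^h}$, and observe the rewards.
3. Set $q_{t+1}(h)\propto q_t(h)\exp\big(\gamma\mu_t^h(I_t^h)-\frac1{2\sigma^2}\sum_{i\in I_t}(r_t(i)-\mu^h_t(i))^2\big)$.

**Theorem 2.** Algorithm 1 is unit-invariant. If every $\mathcal S_t$ has edge length at most $\ell$, then
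$$\mathbb E\,\mathrm{Reg}(T)\le18\sigma\sqrt{d'kTH}+24BkH=\tilde O\big((R+B\sqrt\ell)\sqrt{d'dkT}+Bdk\big).$$

### 4.2 An Algorithm with Norm Bounds

The second algorithm runs ridge regression on denoised rewards. Abbasi-Yadkori, Pál, and Szepesvári (2012) regress on the predictions of an online learner. We use its estimates made *after* it sees the current rewards, whose total squared error has no term of order $B^2$. For exploration we use the log-determinant rule of Foster et al. (2020), stated as Lemma 4 in the appendix.

**Algorithm 2.** Set $\lambda=R^2/S^2$, $\nu=R\sqrt{kH/(dT)}$ and $b_0=0$. Let $q_1$ be uniform on $\mathcal H$. In round $t$, with $\hat\theta_t=V_{t-1}^{-1}b_{t-1}$:

1. If some $I\in\mathcal S_t$ has $\rho_t(I)>1$, play it. Otherwise call the round *ordinary*, and draw $I_t$ by Lemma 4, applied to $\hat\theta_t$ and the vectors $\sum_{i\in I}x_t(i)$ for $I\in\mathcal S_t$.
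2. Set $q_{t+1}(h)\propto q_t(h)\exp\big(-\frac1{4R^2}\sum_{i\in I_t}(r_t(i)-\mu^h_t(i))^2\big)$.
3. Set $\tilde r_t(i)=\sum_hq_{t+1}(h)\mu_t^h(i)$ and $b_t=b_{t-1}+\sum_{i\in I_t}\tilde r_t(i)x_t(i)$.

**Theorem 3.** For arbitrary constraints, Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le28R\sqrt{dkTH}+4Bk\Gamma=\tilde O(Rd\sqrt{kT}+Bdk\Lambda).$$

All results of this section are proved in the appendix.

## 5 Lower Bounds

### 5.1 Instances with Growing Features

**Theorem 4.** Let $M=4\max\{1,B\sqrt{kT}/R\}$. Let $\ell\in[k]$, $K\ge2$ and $s,Q\ge1$ be integers with $K+s\le d$ and $sQ\le T$. There is a finite family of instances with $A=B$, $L=1$, $S=BM^{sQ}$, independent $\mathcal N(0,R^2)$ noise, and one fixed constraint of edge length $\ell$, such that every algorithm satisfies
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac B{50}\max\Big\{sk,\ \min\Big\{\frac{kT}Q,\ \ell KsQ\Big\}\Big\}$$
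on one of them. The parameter is nonnegative, and every feature is a nonnegative multiple of a standard basis vector.

*Proof.* **The constraint.** There are $m=\lfloor k/\ell\rfloor$ blocks. Each contains $K+1$ disjoint bundles of $\ell$ arms, labeled $0,\dots,K$. A feasible set takes one bundle from every block, together with $k-m\ell$ fixed arms whose features are zero. The polytope is a product of simplices, so its edge length is $\ell$.

**The instances.** Let $P=sQ$ and $n=\lfloor T/P\rfloor$. Split the first $nP$ rounds into phases $1,\dots,P$ of length $n$, and group these into $s$ epochs of $Q$ consecutive phases. In the leftover rounds all features are zero.

An instance is indexed by $z=(z_1,\dots,z_s)$. The *hidden pair* $z_g=(u_g,a_g)$ consists of a phase $u_g$ of epoch $g$ and a label $a_g\in[K]$.

Initially, label $a\in[K]$ is attached to coordinate $a$. Let $j_g$ be the coordinate attached to $a_g$ during epoch $g$. After each epoch $g<s$, label $a_g$ is moved to the unused coordinate $K+g$. In phase $u$ of epoch $g$ the features are as follows.

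- If $u\le u_g$, arms with label $0$ have feature $\mathbf e_d$. Arms whose label is attached to coordinate $j$ have feature $M^{u-P}\mathbf e_j$.
- If $u>u_g$, all features are zero.

The coordinates $j_1,\dots,j_s,d$ are distinct. Set $\theta_d^*=B/2$ and $\theta^*_{j_g}=BM^{P-u_g}$, and set the other entries to zero. Since the $u_g$ are distinct and $M\ge4$, we have $\|\theta^*\|_2\le BM^P$.

Coordinate $j_g$ never appears after phase $u_g$. Hence, in the phases $u\le u_g$ of epoch $g$:

- label $0$ has mean $B/2$;
- label $a_g$ has mean $B$ in phase $u_g$;
- every other mean lies in $[0,B/M]$.

So $A=B$ is valid. Call a pair (round, block) in these phases a *mistake* if the learner does not take the best bundle of that block. Each mistake adds at least $\ell B/4$ to the regret. Let $X_g$ be the number of mistakes in epoch $g$.

**An idealized game.** Keep the features, but replace by $0$ all the means lying in $[0,B/M]$. For each $z$, the chain rule bounds the KL divergence between the real and idealized transcripts by $kTB^2/(2M^2R^2)\le1/32$. By Pinsker's inequality, the probability of any event changes by at most $1/8$.

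**One epoch of the idealized game.** Draw $z_1,\dots,z_s$ independently and uniformly. Fix the learner's random seed, all noise variables, and $z_1,\dots,z_{g-1}$. This fixes the history before epoch $g$, while $z_g$ remains uniform on $KQ$ values.

Define the *blank run* by continuing through epoch $g$ with the growing features in all $Q$ phases, and with mean $0$ for all labels in $[K]$. It does not depend on $z_g$. Say that $(u,a)$ is *tried* when a bundle with label $a\in[K]$ is taken in phase $u$. List the pairs tried in the blank run in order of first trial, breaking ties by label.

The actual choices agree with the blank run up to and including the first trial of $z_g$. If $z_g$ is never tried, they agree through the end of phase $u_g$. This has two consequences.

- If $z_g$ is not on the list, every block errs throughout phase $u_g$, so $X_g\ge nm$.
- If $z_g$ is in position $i$, the $i-1$ earlier pairs give distinct mistakes, so $X_g\ge i-1$.

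The pair $z_g$ occupies one of the first $\lfloor KQ/2\rfloor$ positions with probability at most $1/2$. Since $\lfloor KQ/2\rfloor\ge KQ/3$,
$$\Pr\big(X_g\ge\min\{nm,KQ/3\}\big)\ge1/2.\tag{2}$$

Now condition also on $u_g$. The first choice in phase $u_g$ does not depend on $a_g$, and at most one label is taken in more than $m/2$ blocks. Therefore
$$\Pr(X_g\ge m/2)\ge1-1/K\ge1/2.\tag{3}$$

**Summation.** In the real game, the events in (2) and (3) each have probability at least $3/8$. The expected regret, averaged over $z$, is thus at least
$$s\cdot\frac{\ell B}4\cdot\frac38\max\Big\{\frac m2,\ \min\Big\{nm,\frac{KQ}3\Big\}\Big\}.$$
The claim follows from $m\ell\ge k/2$, $n\ge T/(2sQ)$ and $3/128\ge1/50$. ∎

**Corollary 1.** Let $\ell,K,s$ be as above, with $s\le T$. Every algorithm has expected regret at least
$$\frac B{100}\min\Big\{kT,\ \max\big\{sk,\sqrt{\ell KskT}\big\}\Big\}$$
on some instance with $A=B$ and edge length $\ell$. If the algorithm is unit-invariant, the instance can be chosen with $L=1$ and $S=B\sqrt{s+1}$.

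*Proof.* Let $Q_0=\sqrt{kT/(\ell Ks)}$ and apply Theorem 4.

- If $1\le Q_0\le T/s$, take $Q=\lfloor Q_0\rfloor\ge Q_0/2$.
- If $Q_0<1$, take $Q=1$. Then $\min\{kT,\ell Ks\}=kT$.
- If $Q_0>T/s$, take $Q=1$. Then $\sqrt{\ell KskT}=kT/Q_0<sk$.

For the second claim, multiply coordinate $j_g$ of all features by $M^{P-u_g}$, and divide $\theta^*_{j_g}$ by the same factor. The features still have norm at most $1$, and now $\theta^*_{j_g}=B$. ∎

### 5.2 Minimax Rates

**Theorem 5.** Let $d\ge4$ and $\ell\in[k]$.

1. For general constraints and $LS\ge B\sqrt d$, the minimax expected regret is
$$\tilde\Theta\Big(\min\big\{Rd\sqrt{kT}+Bdk\min\{\Lambda,\sqrt T\},\ BkT\big\}\Big).$$
2. For edge length at most $\ell$ and no bound on $LS$, it is
$$\tilde\Theta\Big(\min\big\{(R+B\sqrt\ell)\,d\sqrt{kT}+Bdk,\ BkT\big\}\Big).$$
3. The rate in part 2 is also the minimax rate of unit-invariant algorithms on instances with edge length at most $\ell$ and $LS\le B\sqrt d$.

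The lower bounds in parts 2 and 3 lose no logarithmic factor.

*Proof.* The upper bounds follow from Theorem 2 (with $\ell=k$ in part 1), Theorem 3, and the trivial bound $2BkT$.

Theorems 5 and 6 of Takemura et al. (2021) give the lower bounds $\Omega(Rd\sqrt{kT})$ and $\Omega(Bk\min\{d,T\})$ under a cardinality constraint. The first uses features in $\{\pm1\}^d$ and $\theta^*\in\{\pm R/\sqrt{kT}\}^d$. The second uses features $B\sqrt d\,\mathbf e_j$ and $\theta^*\in\{\pm1/\sqrt d\}^d$. Applying the first with noise level $\min\{R,B\sqrt{kT}/d\}$, we obtain
$$\Omega\big(\min\{Rd\sqrt{kT}+Bdk,\ BkT\}\big)\tag{4}$$
on instances with $A=B$ and $LS\le B\sqrt d$.

Let $K=\lfloor d/2\rfloor$. Parts 2 and 3 follow from (4) and Corollary 1 with $s=\min\{K,T\}$.

For part 1, a common rescaling lets us assume $L=1$. Put $P_0=\lfloor\min\{\log_M(S/B),\sqrt T\}\rfloor$. If $P_0=0$, then $\Lambda=O(\log M)$ and (4) suffices.

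Otherwise, apply Theorem 4 with $\ell=k$, $s=\min\{K,P_0\}$ and $Q=\lfloor P_0/s\rfloor$. Then $P=sQ\in[P_0/2,P_0]$, so $BM^P\le S$. If $Q>1$, then $s=K$ and $T/Q=KT/P\ge KP$. Whether or not $Q=1$, the regret is at least
$$\frac{Bk}{50}\min\{T,KP\}=\Omega\Big(Bk\min\Big\{T,\ d\sqrt T,\ \frac{d\Lambda}{\log M}\Big\}\Big).$$
Combining this with (4) finishes the proof. ∎

We record three special cases.

- **The scale of the experiments of Takemura et al.** Let $d$, $R$ and $A=B$ be constant, and let $k$ and $\Lambda$ be of order $T$. The minimax regret is $\tilde\Theta(k^{3/2})$ for general constraints and $\tilde\Theta(k)$ for matroids.
- **Unit norms.** Corollary 1 with $s=1$ shows that, for $T\ge d$, unit-invariant algorithms suffer $\Omega(k\sqrt{dT})$ even when $L=S=1$. This is the term that Takemura et al. removed from the earlier upper bounds.
- **Linear bandits with few arms.** Let $k=A=B=R=1$, $3\le N\le d/2$ and $T\ge d^2$. Corollary 1 with $K=N-1$ and $s=\lfloor d/2\rfloor$, together with Theorem 2 with $d'=N$, gives the rate $\tilde\Theta(\sqrt{NdT})$ without norm bounds. With unit norms the rate is $\tilde\Theta(\sqrt{dT})$ (Chu et al. 2011), and it is only $\tilde\Theta(N^{1/4}\sqrt{dT})$ even for adaptively chosen features (Jin 2026).

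**Remark 1.** The parameter $A$ cannot be dropped, by the folklore argument for learning thresholds. Take independent uniform signs $\xi_t$, and let
$$\theta^*=\tfrac B2\Big(1,\sum_{u\le T}\xi_uM^{-u}\Big),\qquad y_t=M^t\Big(-\sum_{u<t}\xi_uM^{-u},\,1\Big).$$
Offer $k$ copies each of $y_t$ and $-y_t$ under a cardinality constraint. The means are within $B/M$ of $\pm B\xi_t/2$. If they were exactly these values, $\xi_t$ would be independent of $I_t$. By the same use of Pinsker's inequality, in each round at least half of the chosen arms are wrong with probability at least $3/8$. The regret is thus $\Omega(BkT)$.

### 5.3 Parameters That Must Be Known

In contrast to Theorem 1, knowledge of $S$ is needed even if the guarantee may contain any power of $\log\|\theta^*\|_2$.

**Theorem 6.** Let $R=B=L=1$, and fix $C,c>0$. No algorithm that is not given $S$ satisfies
$$\mathbb E\,\mathrm{Reg}(T)\le C(d\sqrt{kT}+dk)\log^c\big(dkT(2+\|\theta^*\|_2)\big)$$
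on all instances.

*Proof.* Use the construction of Theorem 4 with $d=3$, $K=2$, $s=1$, $\ell=k=T$ and $Q=\lfloor T^{1/(c+2)}\rfloor$. The blank run is then a real run on an instance with $\theta^*=\mathbf e_d/2$.

If the blank run tries at least $Q$ pairs in expectation, its regret is at least $kQ/2$, while the claimed bound is $O(k\log^cT)$.

Otherwise, a uniform hidden pair is off the list with probability at least $1/2$. As in the proof of Theorem 4, some instance with $\|\theta^*\|_2\le M^Q$ then has regret $\Omega(kT/Q)=\Omega(kQ^{c+1})$, while the claimed bound is $O(kQ^c\log^cT)$.

Both cases are contradictory for large $T$. ∎

Takemura et al. also allow objectives that are monotone and $\ell_1$-Lipschitz in the mean rewards. Their Theorem 4 attains the same rate for these objectives by using $B$. In that setting $B$ is needed.

**Theorem 7.** There is a monotone, $1$-Lipschitz objective for which every algorithm that is not given $B$ has expected regret at least $LSdk/4$ at $\theta^*=0$, or at least $LSkT/4$ at some $\theta^*$ of norm $S$.

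*Proof.* Take disjoint feasible sets $J_0,\dots,J_d$. The arms of $J_0$ have feature $0$, and those of $J_a$ have feature $L\mathbf e_a$. The objective is the sum of the means, minus $LSk/2$ unless the set is $J_0$.

At $\theta^*=0$, each play of a set other than $J_0$ costs $LSk/2$. If at least $d/2$ such sets are tried in expectation, the first alternative holds.

Otherwise some $J_a$ is never tried with probability at least $1/2$. This probability is the same at $\theta^*=S\mathbf e_a$, where every other set loses at least $LSk/2$ per round. ∎

For $R=1$, $LS=T$ and large $T$, either alternative exceeds the bound attainable with known $B$: one may take $B=1$ in the first case and $B=LS$ in the second.

## 6 Conclusion

The logarithm of the norm bounds can be removed from the noise term of the CCS regret, but not from the term $Bdk$ under general constraints. There it is the true price of the scale until it reaches $\sqrt T$. Without norm bounds, the edge length of the constraint determines the minimax rate.

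Two questions remain. We have not determined the rate for intermediate $\Lambda$ when $\ell<k$ and $R\ll B\sqrt\ell$. We also do not know whether polynomial-time algorithms can match Theorems 2 and 3.

## A Proofs

### A.1 Known Results

We include a proof of the following version of the exploration rule of Foster et al. (2020).

**Lemma 4.** Let $\mathcal X\subset\mathbb R^d$ be finite, $\hat\theta\in\mathbb R^d$ and $\nu>0$. There is a distribution $\pi$ on $\mathcal X$ such that, for all $\theta\in\mathbb R^d$ and $X^*\in\mathcal X$,
$$\mathbb E_{X\sim\pi}\,\theta^\top(X^*-X)\le\nu(d+1)+\frac1{2\nu}\mathbb E_{X\sim\pi}\big((\theta-\hat\theta)^\top X\big)^2.$$

*Proof.* Work in the span of $\mathcal X$. Let $\pi$ maximize $\mathbb E_\pi\hat\theta^\top X+\nu\log\det W$, where $W=\mathbb E_\pi XX^\top$. Differentiating toward the point mass at $X^*$ gives
$$\mathbb E_\pi\hat\theta^\top(X^*-X)\le\nu d-\nu\|X^*\|^2_{W^{-1}}.$$
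With $\xi=\theta-\hat\theta$, add the inequalities $\xi^\top X^*\le\nu\|X^*\|_{W^{-1}}^2+\|\xi\|_W^2/(4\nu)$ and $-\mathbb E_\pi\xi^\top X\le\nu+\|\xi\|^2_W/(4\nu)$. ∎

### A.2 Proof of Lemma 2

Fix $j$. If $|\theta_j^*|\bar x_{T,j}\le\epsilon$, take $v_j=0$. Otherwise let $\tau_j$ be the first round with $|\theta_j^*|\bar x_{\tau_j,j}>\epsilon$, and put $c=\theta_j^*\bar x_{\tau_j,j}$. Then $\epsilon<|c|\le A$, so some grid point $v_j$ has $|v_j-c|\le\epsilon^2/A$.

Before round $\tau_j$, coordinate $j$ contributes an error of at most $\epsilon$. From round $\tau_j$ on, its error is
$$\frac{|v_j-c|}{|c|}\,|\theta^*_jx_t(i)_j|\le\frac{\epsilon^2/A}{\epsilon}\,A=\epsilon.$$
The total error is at most $d\epsilon=\zeta\le B$. In particular, the predictor is never replaced by $0$. ∎

### A.3 Proof of Lemma 3

Start at $y=p$. While $y$ is not a vertex, take an edge of the smallest face containing $y$. The line through $y$ parallel to this edge meets the face in a segment with $y$ in its interior. Move to one of its endpoints, with probabilities that preserve the mean.

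Each step lowers the dimension of the face, so this martingale ends at a vertex $\mathbf 1_I$ with mean $p$. Its increments $\xi_1,\xi_2,\dots$ each have at most $2\ell$ nonzero entries. By orthogonality of increments and Cauchy–Schwarz,
$$\operatorname{Var}(a^\top\mathbf 1_I)=\sum_u\mathbb E(a^\top\xi_u)^2\le2\ell\sum_ia_i^2\sum_u\mathbb E\xi_{u,i}^2=2\ell\sum_ia_i^2p_i(1-p_i).\qquad∎$$

### A.4 Proof of Theorem 2

The algorithm sees the features only through the predictions, so it is unit-invariant. Here and in A.5, write
$$\delta_t^h(i)=\mu_t^h(i)-\mu_t(i),\qquad Y_t^h=\sum_{i\in I_t}\delta^h_t(i)^2,\qquad Z_t^h=\sum_{i\in I_t}\eta_t(i)\delta_t^h(i).$$
Let $D_t^h=\sum_{i\in I_t^h}\delta_t^h(i)$ and $\Delta_t^h=\max_{I\in\mathcal S_t}\mu_t(I)-\mu_t(I_t^h)$. Then $|\delta^h_t(i)|\le3B$, $|D^h_t|\le3Bk$ and $0\le\Delta^h_t\le2Bk$.

After removing factors common to all $h$, the update becomes $q_{t+1}(h)\propto q_t(h)F_t^h$, where
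$$F_t^h=\exp\Big(\gamma(D_t^h-\Delta_t^h)+\frac{Z_t^h}{\sigma^2}-\frac{Y_t^h}{2\sigma^2}\Big).$$
In the first three steps we condition on the past and omit $t$.

**Step 1: inaccurate predictors lose weight.** Put $y^h=\mathbb EY^h=\sum_ip_i\delta^h(i)^2$ and $g^h=y^h/(5\sigma^2+y^h)$. Lemma 3 gives $\operatorname{Var}Y^h\le18\ell B^2y^h\le\sigma^2y^h$. By Assumption 1 and $R^2\le\sigma^2/2$,
$$\mathbb Ee^{Z^h/\sigma^2-Y^h/(2\sigma^2)}\le\mathbb Ee^{-Y^h/(4\sigma^2)}\le1-\mathbb E\frac{Y^h}{4\sigma^2+Y^h}\le1-\frac{(y^h)^2}{\mathbb E[Y^h(4\sigma^2+Y^h)]}\le1-g^h.$$
The third inequality is Cauchy–Schwarz. If $y^h=0$, the conclusion is trivial.

**Step 2: bounding $D^h$.** Let $W=\sum_ip_ix(i)x(i)^\top$, with pseudoinverse $W^+$, and let $U^h=k\sum_{i\in I^h}\|x(i)\|^2_{W^+}$. Then
$$\sum_hq(h)U^h=k\operatorname{rank}W\le kd'.$$
Since $q(h)>0$, the features of $I^h$ lie in the range of $W$. Also $y^h=\|\theta^h-\theta^*\|_W^2$. Cauchy–Schwarz therefore gives $|D^h|\le\sqrt{y^hU^h}$. Using $(1-g^h)y^h=5\sigma^2g^h$, we get
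$$|D^h|=g^h|D^h|+(1-g^h)|D^h|\le3Bkg^h+\sqrt{5\sigma^2g^hU^h}.$$
Since $\gamma\le1/(12Bk)$, the AM–GM inequality yields
$$2\gamma|D^h|\le\tfrac34g^h+20\gamma^2\sigma^2U^h.$$

**Step 3: one round.** We have $\gamma|D^h|\le1/4$ and $\gamma\Delta^h\le1/6$. Hence
$$\begin{aligned}\mathbb EF^h&\le(1+2\gamma|D^h|)(1-\gamma\Delta^h/2)(1-g^h)\\&\le1-\tfrac\gamma2\Delta^h-\tfrac{11}{12}g^h+2\gamma|D^h|\\&\le1-\tfrac\gamma2\Delta^h+20\gamma^2\sigma^2U^h.\end{aligned}$$
Because $\mathbb E\mathbf 1_{I_t}=p_t$, the average $\sum_hq(h)\Delta^h$ is the conditional expected regret of the round.

**Step 4: summation.** Let $c_t=\sum_hq_t(h)F_t^h$. From $\log c_t\le c_t-1$,
$$\mathbb E\sum_t\log c_t\le-\frac\gamma2\mathbb E\,\mathrm{Reg}(T)+20\gamma^2\sigma^2d'kT.$$
On the other hand, $\prod_tc_t\ge|\mathcal H|^{-1}\prod_tF_t^{h^*}$. Lemma 2 gives $Y_t^{h^*}\le k\zeta^2$ and
$$D_t^{h^*}-\Delta_t^{h^*}=\max_I\mu_t^{h^*}(I)-\max_I\mu_t(I)\ge-k\zeta.$$
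Also $\mathbb EZ_t^{h^*}=0$. Thus
$$\mathbb E\sum_t\log c_t\ge-\log|\mathcal H|-\gamma kT\zeta-\frac{kT\zeta^2}{2\sigma^2}\ge-H.$$
We conclude that $\mathbb E\,\mathrm{Reg}(T)\le2H/\gamma+40\gamma\sigma^2d'kT$. Substituting $\gamma$ proves the theorem. ∎

### A.5 Proof of Theorem 3

Let $X_t$ be the matrix with rows $x_t(i)^\top$ for $i\in I_t$, and regard $\tilde r_t$ as a vector indexed by $I_t$.

**Claim 1.** $\mathbb E\sum_t\|\tilde r_t-X_t\theta^*\|^2\le8R^2H$.

*Proof.* The update is $q_{t+1}(h)=q_t(h)e^{-\phi_t^h}/c_t$, where $\phi_t^h=(Y_t^h-2Z_t^h)/(4R^2)$ and $c_t$ is the normalizer. Hence
$$\sum_hq_{t+1}(h)e^{Y_t^h/(8R^2)}=\frac1{c_t}\sum_hq_t(h)e^{Z_t^h/(2R^2)-Y_t^h/(8R^2)}.$$
By Assumption 1, the sum on the right has expectation at most $1$. Taking logarithms and applying Jensen's inequality on both sides gives
$$\frac1{8R^2}\,\mathbb E\sum_hq_{t+1}(h)Y^h_t\le-\mathbb E\log c_t.$$
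Since $\prod_tc_t\ge|\mathcal H|^{-1}\exp(-\sum_t\phi_t^{h^*})$, the right-hand sides sum to at most $\log|\mathcal H|+kT\zeta^2/(4R^2)\le H$. Finally, $\|\tilde r_t-X_t\theta^*\|^2\le\sum_hq_{t+1}(h)Y_t^h$ by convexity. ∎

**Claim 2.** $\mathbb E\sum_{t\text{ ordinary}}\|X_t(\hat\theta_t-\theta^*)\|^2\le52R^2H$.

*Proof.* We telescope the ridge objective, as in Azoury and Warmuth (2001). Let $\Phi_t(\theta)=\lambda\|\theta\|^2+\sum_{u\le t}\|\tilde r_u-X_u\theta\|^2$. Since $\Phi_{t-1}(\theta)=\min\Phi_{t-1}+\|\theta-\hat\theta_t\|^2_{V_{t-1}}$,
$$\min\Phi_t-\min\Phi_{t-1}=\min_\theta\big\{\|\theta-\hat\theta_t\|^2_{V_{t-1}}+\|\tilde r_t-X_t\theta\|^2\big\}\ge0.$$
In an ordinary round, $\rho_t(I_t)\le1$ implies $X_t^\top X_t\preceq V_{t-1}$. The increment is then at least $\frac12\|\tilde r_t-X_t\hat\theta_t\|^2$. Summing and using Claim 1,
$$\mathbb E\sum_{t\text{ ordinary}}\|\tilde r_t-X_t\hat\theta_t\|^2\le2\,\mathbb E\Phi_T(\theta^*)\le2R^2+16R^2H\le18R^2H.$$
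The claim follows from $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ and Claim 1. ∎

By Lemma 1, at most $2\Gamma$ rounds are not ordinary, and each costs at most $2Bk$. Whether a round is ordinary is determined before $I_t$ is drawn. By Lemma 4 and Cauchy–Schwarz, the conditional expected regret of an ordinary round is at most
$$\nu(d+1)+\frac k{2\nu}\,\mathbb E\big[\|X_t(\hat\theta_t-\theta^*)\|^2\ \big|\ \text{past}\big].$$
Claim 2 now gives
$$\mathbb E\,\mathrm{Reg}(T)\le4Bk\Gamma+2\nu dT+\frac{26kR^2H}{\nu}=4Bk\Gamma+28R\sqrt{dkTH}.\qquad∎$$
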